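# Two Benchmarks Separate Ability from Self-Chosen Compute: Identification and Minimax Rates in a Nonparametric Latency-Response Race Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) decides for itself how long to reason, so its benchmark score mixes how fast it makes progress with how soon it gives up. We ask when the two can be separated using only correctness and chain-of-thought length, without intervening on any run.

We model a run as a race between solving and quitting. Each LLM has two unknown increasing clocks. Each benchmark has an unknown smooth, positive joint density of two possibly dependent thresholds, common to all LLMs. We assume two benchmarks, one of which has lower odds of a correct finish at every state of the clocks. In this model, the joint survival probability of one LLM's solving time and another's quitting time is identified from the per-run laws if and only if two explicit line segments lie in the closure of the LLMs' trajectories.

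We then consider $N$ LLMs whose length curves pass within $h$ of every point near a working region, with order $J$ items per benchmark. Under local independence, uniform nondegeneracy and $m+1\ge3$ bounded derivatives, an explicit estimator has uniform error $O(\sqrt{\log N/J}+h^m)$ in that region. A matching minimax lower bound holds when $h$ is small, $Nh$ is large and $\log N\le J$. The same fit recovers a new LLM's accuracy, over the range of lengths covered by the region, from ungraded runs.

## 1 Introduction

The scores of reasoning LLMs depend on how much inference compute they use (McFadyen et al., 2026). An evaluator would like to know whether a model is limited by its reasoning or by its habit of stopping, and how it would score if made to think longer. Thurstone (1937) raised the analogous problem of separating ability from motivation and speed in human testing.

Xu, Liu, Wang and Gu (2025) brought chain-of-thought (CoT) length into item response theory through their Latency-Response Theory (LaRT) model, which builds on van der Linden (2007). They stress that CoT length is endogenous, and one of their aims is to quantify the gain in ability associated with a self-chosen budget. LaRT expresses this gain through a correlation between ability and speed across LLMs. A correlation does not say what would happen if a given LLM stopped later.

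Race models give that question a meaning (Ranger and Kuhn, 2014; Rouder et al., 2015). A run has a latent solving time and a latent quitting time, and we see the smaller one and which it was. Jiang, Fang and Yu (2026) use competing risks to model the observable law of LLM completions, which determines the effect of truncating a run. The effect of prolonging a run depends on the joint law of the latent times, and Tsiatis (1975) showed that this law is not identified in general.

The established remedies restrict either the dependence or the effect of observed covariates.

- Zheng and Klein (1995) assume a known copula, and Czado and Van Keilegom (2023) assume parametric copulas and margins.
- Heckman and Honoré (1989), Abbring and van den Berg (2003), Lee (2006), and Lee and Lewbel (2013) use continuous covariates that enter through proportional hazards, transformation or accelerated failure time models.
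- Exclusion restrictions identify the model within copula families (Hiabu, Lo and Wilke, 2023; Akhmedov, 2026). With an unrestricted copula, they identify ratios of covariate effects (Shih, Lo and Wilke, 2026).

These conditions are hard to justify for LLMs. The dependence between solving and quitting is unknown, and an LLM comes with a name rather than a covariate. What evaluation data do offer is a crossed design, in which many LLMs face the same benchmarks. We show that this design can replace the usual restrictions. Our structural assumption is that the benchmark determines the law of two thresholds and the LLM determines how thresholds convert to tokens. This adapts the changes-in-changes assumption of Athey and Imbens (2006) to two outcomes that censor each other.

We make three contributions, all for smooth threshold laws with positive density and two benchmarks ordered in difficulty.

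*First*, we determine exactly which joint survival probabilities are identified (Theorem 1). The result needs no copula family, proportional hazards, covariates or ordering of the LLMs.

*Second*, we find the minimax rate with finitely many LLMs (Theorems 2 and 3). Under local independence and uniform regularity on a covered working region, it is $\sqrt{\log N/J}+h^m$. The sampling term is parametric although every component of the model is infinite-dimensional. The coverage term $h^m$ cannot be removed by adding items.

*Third*, under the same conditions, we show that lengths determine accuracy within the working region (Theorem 4). Once the benchmarks are calibrated, no answer key is needed to score a new LLM there.

Section 2 describes the evaluation goals and Section 3 the model. Section 4 gives the estimator, Section 5 states the results, and Section 6 discusses their limits. Proofs are in the appendices.

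## 2 Motivating Setting and Evaluation Desiderata

Xu et al. (2025) record correctness and CoT length for 138 LLM configurations on four mathematics benchmarks. They find that the association between ability and length strengthens as the benchmark gets harder. A race suggests why. Most runs on an easy benchmark end by solving, so their lengths reflect efficiency. Most runs on a hard benchmark end by quitting, so their lengths reflect persistence. We use this contrast for three tasks.

1. **Scaling.** Predict an LLM's accuracy when it is prevented from quitting, as in budget forcing (Muennighoff et al., 2025).
2. **Matched comparison.** Predict the accuracy of LLM $i$ under the stopping behavior of LLM $k$.
3. **Ungraded evaluation.** Estimate a new LLM's accuracy from its lengths.

We also ask how many LLMs are needed for calibration, a criterion that Xu et al. call LLM efficiency.

## 3 The Latency-Response Race Model

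### 3.1 Notation

LLMs are indexed by $i$ or $k$, items by $j$, and benchmarks by $g\in\{1,2\}$. We write $R_{ij}\in\{0,1\}$ for correctness and $Y_{ij}$ for log CoT length, treated as continuous. Distances in $\mathbb R^2$ use the maximum norm. Subscripts $u,v$ denote partial derivatives.

### 3.2 The Framework

LLM $i$ has a *progress clock* $\Lambda_i$ and a *quitting clock* $\Gamma_i$. Its run on a random item $j$ of benchmark $g$ has real thresholds $(U_{ij},V_{ij})$, and

$$
\begin{aligned}
&P(U_{ij}>u,\ V_{ij}>v)=F_g(u,v),\\
&S_{ij}=\Lambda_i^{-1}(U_{ij}),\qquad Q_{ij}=\Gamma_i^{-1}(V_{ij}),\\
&Y_{ij}=\min(S_{ij},Q_{ij}),\qquad R_{ij}=\mathbf 1\{S_{ij}<Q_{ij}\}.
\end{aligned}\tag{1}
$$

Here $S$ is the log length at which the run would finish correctly, and $Q$ is the log length at which it would stop with a wrong answer. The clocks do not depend on $g$, and $F_g$ does not depend on $i$.

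**Assumption 1.** Each $F_g$ is $C^2$ with $\partial_u\partial_vF_g>0$. Each clock is a $C^1$ bijection of $\mathbb R$ with positive derivative.

Put $A_g=-\partial_uF_g$ and $B_g=-\partial_vF_g$. Both are positive, because each is nonnegative and strictly decreasing in one variable.

**Assumption 2.** $A_1/B_1>A_2/B_2$ on $\mathbb R^2$.

By (3) below, Assumption 2 says that a run ending at a given state of the clocks has higher odds of being correct on benchmark 1. From now on, a *model* means (1) together with Assumptions 1 and 2.

Write $F=(F_1,F_2)$, and call $\gamma_i=(\Lambda_i,\Gamma_i)$ the *trajectory* of LLM $i$. Our target is

$$
H_{ik}(s,t)=F\big(\Lambda_i(s),\Gamma_k(t)\big).\tag{2}
$$

Its $g$th coordinate is the joint survival function of $(S,Q)$ on benchmark $g$ for an LLM with the progress clock of $i$ and the quitting clock of $k$. It therefore determines the matched comparison.

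It also determines scaling. Suppose LLM $i$ may quit up to log length $t$ and must then continue until it solves the item or reaches $s>t$. Its accuracy on benchmark $g$ is

$$
P(R=1,\ Y\le t\mid i,g)+\big[H_{ii}(t,t)-H_{ii}(s,t)\big]_g .
$$

These causal readings presume that changing the stopping behavior leaves the thresholds and the progress clock unchanged.

Define the *length curve* of LLM $i$ as

$$
z_i(t)=\big(P(Y>t\mid i,g=1),\ P(Y>t\mid i,g=2)\big)=F(\gamma_i(t)).
$$

Let $q^r_{ig}(t)$ be the density of $Y$ on the event $\{R=r\}$. Both are determined by the observed laws.

**Lemma 1.** *The map $F$ is a diffeomorphism onto an open set that meets every vertical line in an interval. On that set define*

$$
\sigma_1=(A_2/A_1)\circ F^{-1},\qquad \sigma_0=(B_2/B_1)\circ F^{-1}.
$$

*Then $\sigma_1<\sigma_0$, and*

$$
q^1_{ig}=A_g(\gamma_i)\Lambda_i',\qquad q^0_{ig}=B_g(\gamma_i)\Gamma_i',\qquad q^r_{i2}(t)=\sigma_r(z_i(t))\,q^r_{i1}(t).\tag{3}
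$$

Thus every LLM reveals the same two *slope fields* $\sigma_0,\sigma_1$ along its own length curve. The map $F$ sends vertical lines to solutions of $dz_2/dz_1=\sigma_0(z)$ and horizontal lines to solutions of $dz_2/dz_1=\sigma_1(z)$. Hence **$H_{ik}(s,t)$ is the point where the $\sigma_0$-curve through $z_i(s)$ meets the $\sigma_1$-curve through $z_k(t)$.**

To describe the region this construction uses, put $p=(\Lambda_i(s),\Gamma_k(t))$. The *legs* of $(i,k,s,t)$ are the vertical segment from $\gamma_i(s)$ to $p$ and the horizontal segment from $\gamma_k(t)$ to $p$.

**Example.** Let $\Lambda_i(t)=t+\alpha_i$ and $\Gamma_i(t)=t-\beta_i$, where $\alpha_i$ is efficiency and $\beta_i$ is persistence. Let $(U,V)$ be bivariate normal with correlation $\varrho\in[0,1)$, and let benchmark 2 differ only by a larger mean of $U$. In standardized coordinates $(x,y)$,

$$
\frac{A_g}{B_g}\ \propto\ \frac{M\big((y-\varrho x)/\sqrt{1-\varrho^2}\big)}{M\big((x-\varrho y)/\sqrt{1-\varrho^2}\big)},
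$$

where $M$ is the decreasing Mills ratio. This increases strictly in $x$, so Assumption 2 holds. Accuracy is a probit function of $\theta_i=\alpha_i+\beta_i$, as in LaRT, although lengths are not log-normal. The ability measured by accuracy is therefore efficiency plus persistence.

## 4 Estimation Algorithm

We observe $N\ge2$ LLMs, each run once on $2J$ items from each benchmark. Split each benchmark into two folds of $J$ items. Fix a nonempty compact *working region* $\mathcal Z\subset(0,1)^2$, a margin $\delta>0$ and an integer $m\ge2$. Let $\mathcal Z_l$ be the closed $l\delta$-neighborhood of $\mathcal Z$.

### 4.1 Estimating the Slope Fields

For a bandwidth $b$, partition the plane into half-open square *cells* of side $b$ centered on $b\mathbb Z^2$. A *node* is a point $x\in b\mathbb Z^2\cap\mathcal Z_2$. Its *window* $\mathcal W_x$ is the set of cells whose centers are within $wb$ of $x$. The integer $w$ depends only on $m$ and is fixed in Appendix B.

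Let $P_x(z)$ be the vector of monomials of degree at most $m-1$ in $(z-x)/(wb)$. Let $\varphi_x(z)=\prod_{l=1}^2(1-|z_l-x_l|/b)_+$.

**Algorithm 1.** For each $r\in\{0,1\}$:

1. Estimate $z_i$ by $\hat z_i$, the pair of empirical survival functions from fold 1.
2. For each cell $\Delta$, choose the LLM $i(\Delta)$ with the most fold-1, benchmark-1 runs satisfying $R=r$ and $\hat z_i(Y)\in\Delta$.
3. For each fold-2 item $j$, put $Z_{j\Delta}=\hat z_{i(\Delta)}(Y_{i(\Delta)j})$ and $I_{j\Delta}=\mathbf 1\{R_{i(\Delta)j}=r,\ Z_{j\Delta}\in\Delta\}$.
4. With $\mathcal J_g$ the fold-2 items of benchmark $g$, compute
$$
\hat G_x=\frac1{Jb}\sum_{j\in\mathcal J_1}\sum_{\Delta\in\mathcal W_x}I_{j\Delta}P_x(Z_{j\Delta})P_x(Z_{j\Delta})^\top,\qquad
\hat y_x=\frac1{Jb}\sum_{j\in\mathcal J_2}\sum_{\Delta\in\mathcal W_x}I_{j\Delta}P_x(Z_{j\Delta}).
$$
5. Set $\hat a_x=\hat G_x^{-1}\hat y_x$, or $0$ if $\hat G_x$ is singular. Return $\hat\sigma_r=\sum_x\varphi_xP_x^\top\hat a_x$.

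Steps 4 and 5 are a local polynomial version of least-squares density ratio estimation (Kanamori, Hido and Sugiyama, 2009). The fields depend on lengths only through their ranks within each LLM.

### 4.2 Estimating Counterfactuals

Follow the solution of $dz_2/dz_1=\hat\sigma_0(z)$ through $\hat z_i(s)$ in both directions for as long as it stays in $\mathcal Z_1$. Do the same for $\hat\sigma_1$ through $\hat z_k(t)$. Let $\hat H_{ik}(s,t)$ be the leftmost common point of the two curves, or $(0,0)$ if there is none.

## 5 Theoretical Results

### 5.1 Identifiability

In this subsection the population of LLMs is any nonempty set, finite or infinite. Let $K$ be the closure of the union of their trajectories.

**Definition 1.** Two models for the same population are *equivalent* if they give the same law of $(R,Y)$ for every LLM on each benchmark. A quantity is *identified* at a model if it has the same value in all equivalent models.

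**Theorem 1.** *Under Assumptions 1 and 2, $H_{ik}(s,t)$ is identified if and only if both legs of $(i,k,s,t)$ lie in $K$. If they do not, neither coordinate is identified.*

**Corollary 1.** *If $K=\mathbb R^2$, then both threshold laws and all clocks are identified, up to one increasing change of variable on each latent axis.*

In the Example, trajectories are the lines $u-v=\theta_i$. So $H_{ii}(s,t)$ is identified exactly when the population's abilities are dense between $\theta_i$ and $\theta_i+s-t$. To predict the effect of forcing an LLM to think twice as long, one needs LLMs that fill the next $\log2$ units of ability. If abilities are dense in $\mathbb R$, as in an infinite sample from LaRT's normal prior, Corollary 1 applies.

### 5.2 Minimax Rates

Finitely many strictly increasing trajectories cannot contain a nondegenerate leg. With finitely many LLMs, the question is therefore how small the error can be made.

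Fix a closed square $D\subset\mathbb R^2$ with sides parallel to the axes, and a constant $L\ge1$. Let $\mathcal M(N,h)$ be the class of models and sampling laws that satisfy the following conditions.

- **(C1) Regularity.** Each $F_g$ is $C^{m+1}$ near $D$, with derivatives up to that order bounded by $L$ on $D$. On $D$, the functions $A_g$, $B_g$ and $B_2/B_1-A_2/A_1$ are at least $1/L$. Also $1/L\le\Lambda_i'/\Gamma_i'\le L$ for all $i$.
- **(C2) Coverage.** $\mathcal Z_3\subset F(D)$, and every point of $\mathcal Z_3$ is within $h$ of some length curve.
- **(C3) Local independence.** Items, together with their runs, are independent, and are identically distributed within a benchmark. Given an item, the threshold pairs of different LLMs are independent, and each threshold has conditional density at most $L$.

Trajectories may cross and cluster, and the clocks need no second derivative. Condition (C3) allows item effects shared by all LLMs.

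Let $\mathcal T$ be the set of $(i,k,s,t)$ whose legs are mapped into $\mathcal Z$ by $F$. Put

$$
\mathcal L(\hat H)=\sup_{(i,k,s,t)\in\mathcal T}\big|\hat H_{ik}(s,t)-H_{ik}(s,t)\big|,\qquad
\eta_*=\sqrt{\frac{\log N}{J}}+h^m,\qquad
\varepsilon=\sqrt{\frac{\log(NJ)}{J}} .
$$

In the upper bounds, constants $C,c>0$ depend only on $(m,L,\delta,D)$ and may change from line to line.

**Theorem 2.** *Take $b=8\max(h,\varepsilon^{1/m})$. For every member of $\mathcal M(N,h)$, with probability at least $1-C/(NJ)$,*

$$
\mathcal L(\hat H)\le C\eta_* .
$$

*In particular, $E\,\mathcal L(\hat H)\le C\eta_*$.*

The slope fields themselves are estimated with pointwise noise of order $\varepsilon/\sqrt b$. A leg passes through about $1/b$ cells, and local independence makes their errors average out. Gains from integrating a noisy vector field were studied, in a regression setting, by Koltchinskii, Sakhanenko and Cai (2007).

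**Theorem 3.** *Fix any $C^\infty$ pair $F$ that satisfies Assumptions 1 and 2 and has bounded marginal densities. Let $\mathcal Z=F([-1,1]^2)$ and $D=[-2,2]^2$, and take $\delta$ small enough and $L$ large enough. There are $c,h_0,C_0>0$, not depending on $(N,J,h)$, such that whenever $h\le h_0$, $N\ge C_0/h$ and $\log N\le J$,*

$$
\inf_{\tilde H}\ \sup_{\mathcal M(N,h)}E\,\mathcal L(\tilde H)\ \ge\ c\,\eta_* ,
$$

*where the infimum is over all estimators.*

For well-spread LLMs, meaning $h=C_0/N$, the minimax error is thus of order $\sqrt{\log N/J}+N^{-m}$. The two terms balance at $N\asymp(J/\log J)^{1/(2m)}$. Below this number of LLMs, more items do not improve the order of the error.

### 5.3 Accuracy from Lengths

Define the differential forms

$$
\omega_g=\sigma_1^{\,g-1}\,\frac{dz_2-\sigma_0\,dz_1}{\sigma_0-\sigma_1},\qquad g=1,2.
$$

Let $\hat\omega_g$ be the same forms built from $\hat\sigma_0,\hat\sigma_1$. Integrals of $\hat\omega_g$ are truncated to $[0,1]$ and set to $0$ when undefined.

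**Theorem 4.** *Assume the setting of Theorem 2. Fix any pair of clocks satisfying Assumption 1 whose length curve $z$ maps $[t_0,t_1]$ into $\mathcal Z$. Let $\mathrm{Acc}_g=P(R=1,\ t_0<Y\le t_1)$ for these clocks on benchmark $g$. Then*

$$
\mathrm{Acc}_g=\int_{z|_{[t_0,t_1]}}\omega_g .
$$

*With probability at least $1-C/(NJ)$, every continuous path $\check z:[t_0,t_1]\to[0,1]^2$ with nonincreasing coordinates satisfies*

$$
\Big|\int_{\check z}\hat\omega_g-\mathrm{Acc}_g\Big|\le C\Big(\eta_*+\sup_t|\check z(t)-z(t)|\Big).
$$

For ungraded evaluation, run a new LLM on $n$ items from each benchmark and let $\check z$ be its interpolated empirical length curve. The error is $O_P(\eta_*+n^{-1/2})$, and none of its answers is graded.

For a matched comparison, suppose $(i,k,t,t)\in\mathcal T$ for $t\in[t_0,t_1]$. Let $\check z$ be a continuous nonincreasing path whose uniform distance from $t\mapsto\hat H_{ik}(t,t)$ is within $1/J$ of the smallest possible. Theorems 2 and 4 give error $O_P(\eta_*)$.

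## 6 Discussion

In the race model, two ordered benchmarks and a well-spread population of LLMs turn observed lengths into counterfactual statements about compute. The proofs use nothing specific to LLMs. They also apply to dependent competing risks observed in many centers and two risk groups, when centers act through the clocks and groups through the thresholds.

The main limitation is the structure in (1). An LLM must have the same clocks on both benchmarks, which is more plausible for two difficulty levels of one subject than for different subjects. The structure is partly testable. By (3), two LLMs must have the same density ratios wherever their length curves cross, and Theorem 4 can be checked on held-out graded LLMs. Whether a particular forcing prompt changes only the quitting clock is a separate empirical question, and we report no experiments.

Our rates concern an interior working region, and so exclude the extreme tails of the length distribution. The bandwidth uses knowledge of $m$ and $h$. Adaptation, estimation up to the boundary, and the exact identified set for a given finite population remain open.

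## References

Abbring, J. H. and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. *J. R. Stat. Soc. B* 65, 701–710.

Akhmedov, I. (2026). Refutable exclusion restrictions in competing risks with categorical covariates. arXiv:2609.28866.

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74, 431–497.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.

Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* 76, 325–330.

Hiabu, M., Lo, S. M. S. and Wilke, R. A. (2023). Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465.

Jiang, B., Fang, G. and Yu, W. (2026). Right, wrong, or unfinished: A competing risks framework for language-model reasoning under token budgets. arXiv:2611.05860.

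Kanamori, T., Hido, S. and Sugiyama, M. (2009). A least-squares approach to direct importance estimation. *J. Mach. Learn. Res.* 10, 1391–1445.

Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. *Ann. Statist.* 35, 1576–1607.

Lee, S. (2006). Identification of a competing risks model with unknown transformations of latent failure times. *Biometrika* 93, 996–1002.

Lee, S. and Lewbel, A. (2013). Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory* 29, 905–919.

McFadyen, J., Jorgensen, O., Coppock, H., Wei, K. and Ududec, C. (2026). How inference compute shapes frontier LLM evaluation. arXiv:2606.17930.

Muennighoff, N. et al. (2025). s1: Simple test-time scaling. arXiv:2501.19393.

Ranger, J. and Kuhn, J.-T. (2014). An accumulator model for responses and response times in tests based on the proportional hazards model. *Br. J. Math. Stat. Psychol.* 67, 388–407.

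Rouder, J. N., Province, J. M., Morey, R. D., Gomez, P. and Heathcote, A. (2015). The lognormal race. *Psychometrika* 80, 491–513.

Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Thurstone, L. L. (1937). Ability, motivation, and speed. *Psychometrika* 2, 249–254.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72, 20–22.

van der Linden, W. J. (2007). A hierarchical framework for modeling speed and accuracy on test items. *Psychometrika* 72, 287–308.

Xu, Z., Liu, J., Wang, Y. and Gu, Y. (2025). Latency-Response Theory model: Evaluating large language models via response accuracy and chain-of-thought length. arXiv:2512.07019.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82, 127–138.

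## Appendix A. Proof of Identifiability

### A.1 Proof of Lemma 1

By Assumption 2, $\det DF=A_1B_2-A_2B_1>0$. So $F$ is a local diffeomorphism and $A_2/A_1<B_2/B_1$.

Fix $a\in(0,1)$. The function $F_1$ decreases strictly in each variable, and $F_1(u,+\infty)=0$. Hence $\{F_1=a\}$ is the graph of a decreasing $C^1$ function over the interval $\{u:F_1(u,-\infty)>a\}$. Along this graph,

$$
dF_2/du=-A_2+B_2A_1/B_1>0.\tag{4}
$$

Therefore $F$ is injective, and its image meets the line $z_1=a$ in an interval.

For $\tau>0$, the probability $P(t<Y\le t+\tau,\ R=1)$ lies between $P(t<S\le t+\tau,\ Q>t+\tau)$ and $P(t<S\le t+\tau,\ Q>t)$. Both equal $\tau A_g(\gamma_i(t))\Lambda_i'(t)+o(\tau)$, locally uniformly in $t$. This gives the classical formula for $q^1_{ig}$ (Tsiatis, 1975). The formula for $q^0_{ig}$ is symmetric, and taking ratios completes (3). ∎

### A.2 Proof of Theorem 1: Sufficiency

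Mark an equivalent model with tildes. The set $W=\{p:F(p)\in\tilde F(\mathbb R^2)\}$ is open. On $W$ define $\Psi=\tilde F^{-1}\circ F$. The two models have the same length curves, so every trajectory lies in $W$, and $\Psi\circ\gamma_l=\tilde\gamma_l$ for every LLM $l$.

By (3), $\sigma_r=\tilde\sigma_r$ on all length curves, and by continuity on $F(K\cap W)$. The columns of $DF$ are $-A_1(1,\sigma_1)^\top$ and $-B_1(1,\sigma_0)^\top$, and likewise for $D\tilde F$. Hence

$$
D\Psi\ \text{is diagonal with positive entries on }K\cap W.\tag{5}
$$

*Claim.* If a closed axis-parallel segment lies in $K$ and its lower or left endpoint lies in $W$, then the whole segment lies in $W$. Moreover, $\Psi$ maps it to a segment parallel to the same axis.

Consider a horizontal segment; the vertical case is symmetric. Suppose it has a first point $p^*\notin W$. Before $p^*$, (5) shows that $\Psi_2$ is constant and $\Psi_1$ is increasing. There we also have $\tilde F_1\circ\Psi=F_1\ge F_1(p^*)>0$, so $\Psi_1$ is bounded above. Thus $\Psi$ has a finite limit $\tilde p$ at $p^*$. By continuity $F(p^*)=\tilde F(\tilde p)$, a contradiction. So the segment lies in $W$, and (5) proves the rest of the claim.

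Now suppose both legs lie in $K$, and let $p=(\Lambda_i(s),\Gamma_k(t))$. We show that $p\in W$. If $\gamma_i(s)\le p$ or $\gamma_k(t)\le p$ coordinatewise, this follows from the claim.

Otherwise $p$ is below $\gamma_i(s)$ and to the left of $\gamma_k(t)$. Put $a=F_1(p)$. The decreasing graph $\{F_1=a\}$ meets $\gamma_i$ at a time before $s$, hence to the left of $p$. It meets $\gamma_k$ at a time before $t$, hence below $p$ and so to its right. By (4), $F_2(p)$ lies between the values of $F_2$ at these two points. Both points lie in $W$, and $\tilde F(\mathbb R^2)$ meets the line $z_1=a$ in an interval. So $p\in W$.

Both endpoints of each leg now lie in $W$, so the claim applies to both legs. It gives $\Psi(p)=(\tilde\Lambda_i(s),\tilde\Gamma_k(t))$. Therefore $\tilde H_{ik}(s,t)=\tilde F(\Psi(p))=F(p)=H_{ik}(s,t)$. ∎

### A.3 Proof of Theorem 1: Necessity

We first record a deformation that the data cannot detect.

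**Lemma 2.** *Let $F$ satisfy Assumptions 1 and 2. Let $\psi$ be $C^2$, with $\psi-u$ bounded and $\psi_u>0$. Put $\Xi(u,v)=(\psi(u,v),v)$ and $\tilde F=F\circ\Xi$, and suppose $\partial_u\partial_v\tilde F_g>0$. Let $\gamma_l=\Xi\circ\tilde\gamma_l$, and suppose $\psi_v=0$ along every $\tilde\gamma_l$. If either family $(\gamma_l)$ or $(\tilde\gamma_l)$ consists of valid pairs of clocks, then $(F,\gamma)$ and $(\tilde F,\tilde\gamma)$ are equivalent models.*

*Proof.* The function $\tilde F_g$ has a positive mixed derivative. It has the limits of a survival function because $\psi-u$ is bounded. So it is a joint survival function. Assumption 2 holds because $\det D\tilde F=\psi_u\,(\det DF)\circ\Xi>0$.

Along the trajectories, $\Gamma_l=\tilde\Gamma_l$, $\Lambda_l'=\psi_u\tilde\Lambda_l'$, and $\Lambda_l-\tilde\Lambda_l$ is bounded. So one family of clocks is valid exactly when the other is. There we also have $\tilde A_g=\psi_uA_g\circ\Xi$ and $\tilde B_g=B_g\circ\Xi$. By (3), the observed densities agree. ∎

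By symmetry of the two axes, suppose the vertical leg contains a point outside $K$. Since $K$ is closed, there is a bounded open rectangle $O=I\times I'$ disjoint from $K$, with $\Lambda_i(s)\in I$ and with $I'$ between $\Gamma_i(s)$ and $\Gamma_k(t)$.

Choose $\chi\in C_c^\infty(I)$ with $\chi(\Lambda_i(s))=1$. Choose a smooth $\rho$ that rises from $0$ to $1$, with $\rho'\in C_c^\infty(I')$. For small $\kappa>0$, put

$$
\psi(u,v)=u+\kappa\chi(u)\rho(v).
$$

Then $\psi_u>0$ and $\Xi(O)=O$. With derivatives of $F_g$ evaluated at $\Xi$,

$$
\partial_u\partial_v\tilde F_g=F_{g,uv}\psi_u+F_{g,uu}\psi_u\psi_v+F_{g,u}\psi_{uv}.\tag{6}
$$

Outside $O$ only the first term remains, and it is positive. On $O$, (6) is positive for small $\kappa$ by compactness of $\bar O$. The curves $\tilde\gamma_l=\Xi^{-1}\circ\gamma_l$ avoid $O$, so $\psi_v=0$ along them. Lemma 2 gives an equivalent model.

In that model, $\tilde H_{ik}(s,t)=F\big(\psi(\tilde\Lambda_i(s),\Gamma_k(t)),\Gamma_k(t)\big)$, whereas $\Lambda_i(s)=\psi(\tilde\Lambda_i(s),\Gamma_i(s))$. The first argument of $F$ has therefore moved by $\pm\kappa\chi(\tilde\Lambda_i(s))$, which is nonzero for small $\kappa$. Both $F_g$ are strictly decreasing in $u$, so both coordinates of $H_{ik}(s,t)$ change. ∎

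### A.4 Proof of Corollary 1

Fix an LLM $l$, and put $f_1=\tilde\Lambda_l\circ\Lambda_l^{-1}$ and $f_2=\tilde\Gamma_l\circ\Gamma_l^{-1}$. Identification of $H_{ll}$ gives $\tilde F(f_1(u),f_2(v))=F(u,v)$. Identification of $H_{il}$ and $H_{li}$, together with injectivity of $\tilde F$, gives $\tilde\Lambda_i=f_1\circ\Lambda_i$ and $\tilde\Gamma_i=f_2\circ\Gamma_i$. ∎

## Appendix B. Proof of Theorem 2

We may assume that $h$ and $\eta_*$ are below a small constant, since otherwise the bound is trivial.

We first check that $\varepsilon\le C\eta_*$. The $h$-neighborhood of a monotone curve in the unit square has area at most $Ch$, so (C2) forces $Nh\ge c$. If $J\le N^{4m}$, then $\log(NJ)\le C\log N$. Otherwise $h^m\ge cJ^{-1/4}\ge c\varepsilon$.

Put $\eta=\varepsilon+b^m$, so that $\eta\le C\eta_*$. Since $m\ge2$, we have $b\ge\varepsilon^{1/2}$. We may therefore assume that $\varepsilon/b$ is as small as needed and that $(w+2)b\le\delta$.

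By (C1) and (C2), $F^{-1}$ and $\sigma_r$ have bounded derivatives up to order $m$ on $\mathcal Z_3$. Fix $r$. All cells considered below belong to some window.

### B.1 The First Fold

Apply the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. With probability at least $1-1/(NJ)$, for every LLM, benchmark, outcome $r'$ and interval $I$, the fold-1 frequency of $\{Y\in I,\ R=r'\}$ is within $C\varepsilon$ of its probability. On this event,

$$
\sup_{i,t}|\hat z_i(t)-z_i(t)|\le C\varepsilon\le b/8 .
$$

From now on we condition on a first fold in this event.

**Lemma 3.** *For every fold-2 item, $P(I_{j\Delta}=1\mid\text{item }j)\le Cb$. For $j\in\mathcal J_1$, $P(I_{j\Delta}=1)\ge cb$.*

*Proof.* Let $i=i(\Delta)$. If $I_{j\Delta}=1$, then $z_i(Y_{ij})$ is within $b$ of the center of $\Delta$. So $\gamma_i(Y_{ij})$ lies in a fixed square of side $Cb$. Its first coordinate is $U_{ij}$ when $r=1$, and its second is $V_{ij}$ when $r=0$. The density bound in (C3) gives the first claim.

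By (C2), some length curve $z_l$ passes within $h\le b/8$ of the center of $\Delta$. Follow it until its distance from the center first reaches $b/4$. On this arc, $\hat z_l\in\Delta$.

The arc has displacement at least $b/8$, and $F$ is Lipschitz on $D$. So the increments of $\Lambda_l$ and $\Gamma_l$ over the arc sum to at least $cb$. By the ratio bound in (C1), each increment is at least $cb$. By (3), a benchmark-1 run of LLM $l$ ends on this arc with outcome $r$ with probability at least $cb$.

The fold-1 frequency maximized in step 2 of Algorithm 1 is therefore at least $cb-C\varepsilon$. The set $\{t:\hat z_i(t)\in\Delta\}$ is an interval, because both coordinates of $\hat z_i$ are monotone. So the corresponding probability for the selected LLM is at least $cb-2C\varepsilon\ge cb/2$. ∎

### B.2 Expansion of the Estimated Fields

**Lemma 4.** *With probability at least $1-C/(NJ)$,*

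$$
\hat\sigma_r=\sigma_r+e_r+O(\eta)\quad\text{uniformly on }\mathcal Z_1,
$$

*where the function $e_r$ defined in (7) satisfies $|e_r|\le C\varepsilon/\sqrt b$ and is $C$-Lipschitz on $\mathbb R^2$.*

*Proof.* Let $G_x=E\hat G_x$. For a unit vector $a$, Lemma 3 gives

$$
a^\top G_xa\ge c\sum_{\Delta\in\mathcal W_x}\inf_\Delta\,(a^\top P_x)^2 .
$$

After division by $w^2$, the sum is a lower Riemann sum in the variable $(z-x)/(wb)$. It is at least the integral of the squared polynomial over $[-1,1]^2$ minus $O(1/w)$, uniformly in $a$. That integral is bounded away from zero on the unit sphere. We fix $w=w(m)$ large enough to obtain $\|G_x^{-1}\|\le C$.

Let $P_x^\top a_x$ be the Taylor polynomial of $\sigma_r$ at $x$ of degree $m-1$, so that $|a_x|\le C$. Put $d_x=\hat y_x-\hat G_xa_x$. By (3), with $i=i(\Delta)$ in each term,

$$
Ed_x=\frac1b\sum_{\Delta\in\mathcal W_x}\int_{\{\hat z_i(t)\in\Delta\}}P_x(\hat z_i(t))\Big[\sigma_r(z_i(t))-P_x(\hat z_i(t))^\top a_x\Big]q^r_{i1}(t)\,dt .
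$$

The bracket is $O(\varepsilon+b^m)$, and each domain of integration has mass $O(b)$. Hence $Ed_x=O(\eta)$.

Each entry of $\hat G_x$ and $\hat y_x$ is an average of $J$ independent terms. These are bounded by $C/b$ and, by Lemma 3, have second moments at most $C/b$. There are at most $C/b^2\le CJ$ nodes. Bernstein's inequality and a union bound give, with the stated probability,

$$
\|\hat G_x-G_x\|+|\xi_x|\le C\varepsilon/\sqrt b\quad\text{for all }x,\qquad\text{where }\xi_x=d_x-Ed_x .
$$

In particular $\hat G_x$ is invertible, and

$$
\hat a_x-a_x=\hat G_x^{-1}d_x=G_x^{-1}\xi_x+O(\eta+\varepsilon^2/b)=G_x^{-1}\xi_x+O(\eta).
$$

The functions $\varphi_x$ sum to one on $\mathcal Z_1$. The expansion therefore holds with

$$
e_r=\sum_x\varphi_xP_x^\top G_x^{-1}\xi_x.\tag{7}
$$

At most four terms are nonzero at any point. So $|e_r|\le C\varepsilon/\sqrt b$, and the Lipschitz constant of $e_r$ is at most $C\varepsilon b^{-3/2}\le C$. ∎

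### B.3 Averaging Along Curves

**Lemma 5.** *Let $\pi$ be a nonrandom signed measure on a curve in $[0,1]^2$ with monotone coordinates. Suppose its density with respect to arc length is bounded by $C$. Then, for a constant $C'$,*

$$
P\Big(\Big|\int e_r\,d\pi\Big|>C'\varepsilon\Big)\le(NJ)^{-10}.
$$

*Proof.* Put $\ell_x=\int\varphi_xP_x\,d\pi$. By monotonicity of the curve, $|\ell_x|\le Cb$, and $\ell_x\ne0$ for at most $C/b$ nodes. Let $\mathcal C$ be the set of cells in the windows of these nodes, so that $|\mathcal C|\le C/b$.

We have $\int e_r\,d\pi=\sum_x\ell_x^\top G_x^{-1}\xi_x$. The factor $b$ in $\ell_x$ cancels the factor $1/b$ in $\xi_x$, and each cell lies in boundedly many windows. The integral is therefore $J^{-1}$ times a centered sum of $2J$ independent item contributions. Before centering, the $j$th contribution is bounded in absolute value by $CX_j$, where

$$
X_j=\sum_{\Delta\in\mathcal C}I_{j\Delta}.
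$$

Group these cells by their selected LLM. Cells are disjoint and each LLM has one run on item $j$, so each group contributes a single indicator. By (C3), these indicators are independent given the item. By Lemma 3, their conditional means sum to at most $C$. Hence $E\exp(X_j)\le\exp\{(e-1)C\}$.

The contributions are thus uniformly subexponential. Bernstein's inequality bounds the probability that the integral exceeds $y$ in absolute value by $2\exp\{-cJ\min(y^2,y)\}$. Take $y=C'\varepsilon$. ∎

### B.4 Tracing the Curves

Consider a solution of $dz_2=\hat\sigma_1\,dz_1$ that stays in $\mathcal Z_1$, and pull it back to $D$ by $F^{-1}$. We have

$$
dz_1=-A_1\,du-B_1\,dv,\qquad dz_2=-\sigma_1A_1\,du-\sigma_0B_1\,dv .
$$

By Lemma 4, $\sigma_0-\hat\sigma_1\ge1/(2L)$. So the pulled-back curve is a graph $v(u)$, and

$$
\frac{dv}{du}=\frac{A_1}{B_1}\,\frac{\hat\sigma_1-\sigma_1}{\sigma_0-\hat\sigma_1}=\zeta(u,v)+O(\eta),\qquad
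\zeta=\frac{A_1}{B_1}\Big(\frac{e_1}{\sigma_0-\sigma_1}\circ F\Big).
$$

The remainder includes the quadratic term $O(\varepsilon^2/b)$. The function $\zeta$ is bounded and $C$-Lipschitz on $D$.

The image under $F$ of a horizontal segment in $D$ is a monotone curve. Since $A_1\ge1/L$, Lemma 5 applies to the integral of $\zeta$ over the segment. Apply it to an $\varepsilon$-net of such segments, which needs only $O(\varepsilon^{-3})=O(J^{3/2})$ members. The integral is Lipschitz in the height and the two endpoints. So, with probability at least $1-C/(NJ)$,

$$
\Big|\int_{u_0}^{u_1}\zeta(u,v_0)\,du\Big|\le C\varepsilon\quad\text{for every horizontal segment in }D.
$$

For a pulled-back solution through $(u_0,v_0)$, it follows that

$$
|v(u)-v_0|\le C\eta+C\Big|\int_{u_0}^u|v(u')-v_0|\,du'\Big| .
$$

Gronwall's inequality gives $|v(u)-v_0|\le C\eta$. By the symmetric argument, every pulled-back solution for $\hat\sigma_0$ is a graph $u(v)$ that varies by at most $C\eta$. These bounds hold for all solutions simultaneously.

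Now fix $(i,k,s,t)\in\mathcal T$. The starting points $\hat z_i(s)$ and $\hat z_k(t)$ pull back to within $C\varepsilon$ of $\gamma_i(s)$ and $\gamma_k(t)$. The two traced curves therefore pull back to within $C\eta$ of the lines $u=\Lambda_i(s)$ and $v=\Gamma_k(t)$. Any common point of the traced curves is thus within $C\eta$ of $H_{ik}(s,t)$.

It remains to show that a common point exists. Each $\hat\sigma_r$ is Lipschitz with compact support, so a traced curve ends only at distance $\delta$ from $\mathcal Z$. The legs map into $\mathcal Z$, and $F$ is Lipschitz on $D$. Hence there is a constant $\delta'>0$ such that each graph extends at least $\delta'$ beyond both ends of its leg.

Since $\eta$ is small, $C\eta<\delta'$. Then $u\mapsto u(v(u))$ maps $[\Lambda_i(s)-\delta',\Lambda_i(s)+\delta']$ continuously into itself, and a fixed point gives an intersection.

This proves the probability bound. The expectation bound follows because the loss is at most one. ∎

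## Appendix C. Proof of Theorem 3

Choose $\delta$ so that $\mathcal Z_3\subset F(D)$. Choose $L\ge2$ so that $F$ satisfies the bounds in (C1) strictly and has marginal densities at most $L$. In every model below, all runs are independent. Equivalent models then give the same law for the entire data set.

Let $\bar h=c_1h$ for a small constant $c_1$. Use the straight trajectories $t\mapsto(t,t+d_i)$, where the offsets $d_i$ run through $\bar h\mathbb Z\cap[-5,5]$. Since $F$ is Lipschitz on $D$, (C2) holds for small $c_1$. For large $C_0$, this uses at most $N/2$ LLMs. Give all the remaining LLMs offset $0$.

Fix $\chi\in C_c^\infty(-2,2)$ with $\chi(0)=1$.

### C.1 The Coverage Term

Take $\rho\in C_c^\infty(0,1)$ equal to one near $1/2$, and put

$$
\psi(u,v)=u+\kappa h^m\chi(u)\Big[\rho(v)-\frac{\bar h}{2\pi}\rho'(v)\sin\vartheta\Big],\qquad \vartheta=\frac{2\pi(v-u)}{\bar h}.
$$

Then

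$$
\psi_v=\kappa h^m\chi(u)\Big[\rho'(v)(1-\cos\vartheta)-\frac{\bar h}{2\pi}\rho''(v)\sin\vartheta\Big],
$$

which vanishes on every straight trajectory.

The function $\psi-u$ is supported inside $D$ and has $C^{m+1}$ norm at most $C\kappa$. For a small constant $\kappa$, the map $\Xi=(\psi,v)$ is therefore a diffeomorphism with $\Xi(D)=D$. The pair $F\circ\Xi$ has positive mixed derivatives by (6), satisfies the bounds in (C1), and has the same marginals as $F$.

Compare two models:

- the thresholds $F\circ\Xi$ with the straight trajectories;
- the thresholds $F$ with the trajectories $t\mapsto\Xi(t,t+d_i)$.

They are equivalent by Lemma 2. The clock ratios in the second model equal $\psi_u\in[1/2,2]$. Since $\Xi$ is $2$-Lipschitz, the common length curves satisfy (C2) if $c_1$ was chosen small enough. So both models belong to $\mathcal M(N,h)$.

For an LLM $i$ with offset $0$, the target $(i,i,0,1/2)$ lies in $\mathcal T$ under both models. Since $\psi(0,0)=0$ and $\psi(0,1/2)=\kappa h^m$, its two values are $F(\kappa h^m,1/2)$ and $F(0,1/2)$. These differ by at least $ch^m$, while the data have the same law. Every estimator therefore has risk at least $ch^m/2$ under one of the two models.

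### C.2 The Sampling Term

Let $P_0$ be the law of the data under $F$ with the straight trajectories. Put $\tau=\kappa\sqrt{\log N/J}\le\kappa$. There are $N'\ge N/2$ LLMs with offset $0$. For each such LLM $k$, define $P_k$ by replacing both of its clocks with $t\mapsto t+\tau\chi(t)$.

For small $\kappa$, this only reparametrizes one trajectory, so the model stays in $\mathcal M(N,h)$. It changes $H_{kk}(0,0)$ from $F(0,0)$ to $F(\tau,\tau)$, a distance of at least $c\tau$. The targets $(l,l,0,0)$ with $d_l=0$ lie in $\mathcal T$ under every $P_k$. An estimate with loss below $c\tau/2$ therefore determines $k$.

Under $P_k$, the observed densities of LLM $k$ are $q^r_{kg}(t+\tau\chi(t))(1+\tau\chi'(t))$. Their ratios to the original densities are $1+O(\tau)$ on the support of $\chi$ and $1$ elsewhere. Bounding Kullback–Leibler divergence by $\chi^2$ divergence for each of the $4J$ runs gives

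$$
\mathrm{KL}(P_k\,\|\,P_0)\le CJ\tau^2=C\kappa^2\log N .
$$

By Fano's inequality, any guess of $k$ has average error probability at least

$$
1-\frac{C\kappa^2\log N+\log2}{\log N'} .
$$

This is at least $1/2$ for small $\kappa$ and large $C_0$. So the minimax risk is at least $c\sqrt{\log N/J}$. Taking the larger of the two lower bounds proves the theorem. ∎

## Appendix D. Proof of Theorem 4

Write $q_g^r$ for the observed densities of the given clocks. By (3),

$$
-z_1'=q^1_1+q^0_1,\qquad -z_2'=\sigma_1q^1_1+\sigma_0q^0_1 ,
$$

where $z_1,z_2$ now denote the coordinates of $z$. Solving gives $q^1_1=(z_2'-\sigma_0z_1')/(\sigma_0-\sigma_1)$, and $q^1_2=\sigma_1q^1_1$. Integrating over $[t_0,t_1]$ proves the identity.

For the error bound, work on the events of Appendix B. Put $d=\sup_t|\check z(t)-z(t)|$. We may assume $d\le\delta$, since otherwise the bound is trivial.

Let $f\cdot dz$ be the form obtained from $\omega_g$ by replacing each $\sigma_r$ with $\sigma_r+e_r$. By Lemma 4, $f$ is bounded and is $C$-Lipschitz along segments in $\mathcal Z_1$. The coefficients of $\hat\omega_g$ equal $f+O(\eta)$ there. Both paths have length at most $2$, so

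$$
\int_{\check z}\hat\omega_g=\int f(\check z)\cdot d\check z+O(\eta).
$$

Next,

$$
\int f(\check z)\cdot d\check z-\int f(z)\cdot dz=\int\big(f(\check z)-f(z)\big)\cdot d\check z+\int f(z)\cdot d(\check z-z).
$$

The first term is $O(d)$ by the Lipschitz bound. The second is $O(d)$ by integration by parts, because $f\circ z$ is bounded and has total variation at most $C$.

Finally, a first-order expansion in $(e_0,e_1)$ gives

$$
\int f(z)\cdot dz-\int_z\omega_g=\sum_{r=0}^1\int e_r\,d\pi_r+O(\varepsilon^2/b).
$$

Here $\pi_0,\pi_1$ are nonrandom signed measures on the monotone curve $z([t_0,t_1])$, with bounded densities with respect to arc length. By Lemma 5, the right side is $O(\varepsilon)$ with the stated probability.

None of these events depends on $\check z$. Adding the three errors gives the bound $C(\eta_*+d)$. ∎
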